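# Robust Objectives with Dimension-Free Gradient Error via Online Entropic Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ losses on $\mathbb R^p$, an $\varepsilon$-fraction of them arbitrary. If the inlier gradients have covariance at most $\sigma^2I$, spectral reweighting estimates their mean within $O(\sigma\sqrt\varepsilon)$. The estimates at different parameters, however, need not be gradients of any one function. We ask whether a robust gradient can be the gradient of a robust objective, and show that the answer depends on memory. With memory, a polynomial-time algorithm answers adaptive requests with the exact values and gradients of a single smooth function. Its gradient error is $O(\sigma\sqrt{\varepsilon\log\kappa})$, where $\kappa$ is a ratio of length scales, regardless of the dimension and the number of requests. For fixed $\varepsilon$, this is optimal up to a factor $\sqrt{\log\log\kappa}$ among schemes that evaluate the losses subexponentially often. Without memory, the optimal error with polynomially many evaluations is $\sigma(\varepsilon^{1/2}p^{1/4}+\varepsilon p^{1/2})$ up to logarithms, and dimension-free error requires exponentially many evaluations. We specialize the online algorithm to the generalized method of moments, where it removes the need to reset the optimizer after reweighting.

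## 1 Introduction

### 1.1 Motivations

Zhang and Singer [20] make the generalized method of moments (GMM) robust by replacing the average of the per-observation gradients with a spectrally reweighted average $\sum_n w_n(\theta)\nabla f_n(\theta)$. Where the weights are differentiable, the Jacobian of this field contains the term $\sum_n\nabla f_n\nabla w_n^\top$, which is generally not symmetric. The field then has no potential. Their optimizer, L-BFGS, needs function values that agree with the gradients. Their SGR-GMM algorithm therefore freezes the weights for a while, then changes the objective and discards the L-BFGS memory. Their error bound assumes that this process ends with a small residual.

It is natural to ask whether the changes of objective can be avoided:

> Can one efficiently evaluate a single function whose gradient is, at every parameter, a dimension-free robust estimate of the inlier gradient?

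We study this question in the following model.

**Model 1.1 (Contaminated losses).** Fix $0<\varepsilon\le1/4$ and $p\ge2$. An *instance* consists of losses $f_1,\dots,f_N\in C^1(\mathbb R^p)$ and an unknown inlier set $\mathcal I\subseteq[N]$ with $|\mathcal I|\ge(1-\varepsilon)N$. The inlier objective $F=|\mathcal I|^{-1}\sum_{n\in\mathcal I}f_n$ has a $\beta$-Lipschitz gradient, and for every $\theta$,
$$
\frac1{|\mathcal I|}\sum_{n\in\mathcal I}\big(\nabla f_n(\theta)-\nabla F(\theta)\big)\big(\nabla f_n(\theta)-\nabla F(\theta)\big)^\top\preceq\sigma^2I. \tag{1}
$$
The parameter set is the ball $\mathcal B$ of radius $R$ about the origin. The numbers $\varepsilon,\sigma,\beta,R$ are known, and we assume
$$\kappa:=\frac{\beta R}{\sigma\sqrt\varepsilon}\ge2 .$$
An *oracle call* at a point of $\mathbb R^p$ returns the values and gradients of all $N$ losses there.

A function $\widehat F$ has *error at most $\eta$* if $\widehat F-F$ is $\eta$-Lipschitz on $\mathcal B$. For differentiable $\widehat F$, this means $\|\nabla\widehat F-\nabla F\|\le\eta$ on $\mathcal B$.

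### 1.2 Contributions

1. **An online robust objective (Theorem 3.4).** Algorithm ORO answers $T$ adaptive requests with at most one oracle call each. The answers are the exact values and gradients of one function $\widehat F$ satisfying
$$\sup_{\mathcal B}\|\nabla\widehat F-\nabla F\|\le C\sigma\sqrt{\varepsilon\log\kappa},\qquad \operatorname{Lip}(\nabla\widehat F)\le C\beta\log T .$$

2. **Necessity of the logarithm (Theorem 4.1).** For large $\kappa$, every online scheme with at most $2^{p-3}$ oracle calls has error at least
$$c\,\sigma\sqrt{\frac{\varepsilon\log\kappa}{\log(\varepsilon^{-1}\log\kappa)}} .$$
So the pointwise rate $\sigma\sqrt\varepsilon$ cannot be retained.

3. **The optimal error without memory (Theorems 4.2 and 4.3).** If $\widehat F(\theta)$ is computed from $\theta$, a shared random seed and $Q$ oracle calls, its error is at least
$$c\min\Big\{\beta R,\ \sigma\big(\sqrt{\varepsilon D}+\varepsilon D\big)\Big\},\qquad D=\sqrt{p/\log(pQ)} .$$
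A multiscale trimmed mean attains this bound up to logarithms, with polynomial $Q$.

4. **GMM without resets (Corollary 5.1).** We obtain a local parameter error bound of the type in [20] for an optimizer that sees a single smooth objective.

### 1.3 Related works

**Robust gradients.** Dimension-free robust mean estimators [7, 15, 22] are applied to gradients in [5, 16, 17, 20]. The methods of [5, 17] delete observations and rerun a base learner, so they also revise the objective. Zhou et al. [21] point out that a coordinatewise median-of-means gradient generally has no potential. Boudou et al. [3] study which properties of gradient fields survive non-affine aggregation. Our lower bounds cover all algorithms with oracle access, including those that do not aggregate pointwise.

**Robust losses.** One can instead apply a scalar robust mean to the values $f_n(\theta)$, as in [4, 12, 18]. This gives an objective with $Q=1$, to which Theorem 4.2 applies.

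**Inexact oracles.** A common approach adapts the optimizer to gradient errors [6, 19]. The closest result to Theorem 3.4 that we know is the transfer theorem of Kerger, Molinaro, Jiang and Basu [10]. They modify inexact answers online so that they agree with an actual convex function. Their guarantee concerns function values and deteriorates with the number of requests. Ours concerns gradients, needs no convexity, and has an error independent of that number.

**Online and local reconstruction.** Repairing a function as it is queried goes back to Ailon et al. [1]. Memoryless repair of the Lipschitz property, including lower bounds exponential in the dimension, was studied by Jha and Raskhodnikova [8]. In our problem the function that must be Lipschitz, $\widehat F-F$, is unobserved. Online robust mean estimation [9] also forbids revising answers, but imposes no integrability constraint. Our update rule adapts McShane's extension formula [13], and our lower bounds use the familiar device of hiding a random direction from an oracle algorithm [14].

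### 1.4 Organization

Section 2 gives definitions and cited tools. Section 3 presents the online algorithm. Section 4 gives the lower bounds and the memoryless construction. Section 5 treats GMM. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences. Norms are Euclidean or operator norms, and $B(x,r)$ is a closed ball. For $Z\in\mathbb R^N$, we write $\overline Z$ and $\operatorname{sd}(Z)$ for the mean and standard deviation of its coordinates. The capped simplex is
$$\Delta_{N,\varepsilon}=\Big\{w:\ \textstyle\sum_nw_n=1,\ 0\le w_n\le\frac1{(1-\varepsilon)N}\Big\}.$$
It contains the uniform distribution $w^\sharp$ on $\mathcal I$. For $w\in\Delta_{N,\varepsilon}$, put
$$F_w=\sum_nw_nf_n,\qquad \operatorname{RE}(w)=\sum_nw_n\log(Nw_n)\in[0,4\varepsilon/3].$$
Integrating (1) along a segment and applying Jensen's inequality gives
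$$\operatorname{Var}_{n\in\mathcal I}\big(f_n(\theta')-f_n(\theta)\big)\le\sigma^2\|\theta'-\theta\|^2. \tag{2}$$

### 2.2 Online and memoryless objectives

**Definition 2.1 (Online scheme).** An online scheme receives requests $\theta_1,\theta_2,\ldots\in\mathcal B$ and returns a value $v_t$ before seeing $\theta_{t+1}$. It may use memory, randomness and oracle calls anywhere. It has error at most $\eta$ if
$$|v_s-v_t-F(\theta_s)+F(\theta_t)|\le\eta\|\theta_s-\theta_t\|\quad\text{for all }s,t.$$

**Definition 2.2 (Memoryless objective).** A memoryless objective computes $\widehat F(\theta)$ from $\theta$, a random seed shared by all $\theta$, and at most $Q$ adaptive oracle calls. It has error at most $\eta$ if, on every instance, $\widehat F-F$ is $\eta$-Lipschitz on $\mathcal B$ with probability at least $1-1/p$.

Definition 2.2 allows preprocessing, since preprocessing can be replayed from the seed. In particular, it covers any objective $F_w$ whose weights are frozen after fewer than $Q$ oracle calls.

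### 2.3 Robust means and smooth extensions

**Theorem 2.3 ([7, 22]).** Let $\varepsilon\le1/4$. Suppose that at least $(1-\varepsilon)N$ of $N$ given vectors form a set with covariance at most $\sigma^2I$. A polynomial-time algorithm returns a vector within $C_0\sigma\sqrt\varepsilon$ of the mean of that set, for an absolute constant $C_0$.

We take $C_0\ge10$.

**Theorem 2.4 (McShane [13]; Lasry and Lions [11]).** Let $e_0$ be an $\eta$-Lipschitz function on a finite subset of $\mathbb R^p$, and let $\beta>0$. There is an $\eta$-Lipschitz function $e$ on $\mathbb R^p$, with $\beta$-Lipschitz gradient, such that $|e-e_0|\le\eta^2/\beta$ on that subset.

## 3 A robust objective via online entropic reweighting

The algorithm has two layers. The first assigns permanent values to well-separated *anchors*. The second joins affine models at the anchors so that later anchors never alter earlier answers. Fix a horizon $T\ge2$ and set
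$$\Lambda=\log(4e\kappa),\quad a=4\sigma\sqrt{\varepsilon/\Lambda},\quad b=4\sigma\sqrt{\Lambda/\varepsilon},\quad \eta_0=C_0\sigma\sqrt{\varepsilon\Lambda},\quad r=\eta_0/\beta\ge R/\kappa .$$

**Algorithm ORO (Online robust objective).** On a request $\theta\in\mathcal B$:

1. If no anchor is within distance $r$ of $\theta$, make $\theta$ the next anchor $z_k$.
   - Call the oracle at $z_k$ and store the loss values.
   - Apply Theorem 2.3 to the gradients to obtain $g_k$.
   - Compute $V_k$ by (4), and set $\ell_k(x)=V_k+\langle g_k,x-z_k\rangle$.
2. Let $z_j$ be the first anchor within distance $r$ of $\theta$. Starting from $H_j=\ell_j$, apply (5) for $k=j-1,\dots,1$.
3. Return $H_1(\theta)$ and $\nabla H_1(\theta)$.

### 3.1 Consistent anchor values

For distinct anchors, let
$$Y^{ij}_n=\frac{f_n(z_j)-f_n(z_i)}{\|z_j-z_i\|},$$
and let $m_{ij}$ be a median of these $N$ numbers. As in [20], fixing a center makes the variance constraint convex. Define the decreasing polytopes
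$$\mathcal W_k=\Big\{w\in\Delta_{N,\varepsilon}:\ \sum_nw_n(Y_n^{ij}-m_{ij})^2\le4\sigma^2\ \text{ for all distinct } i,j\le k\Big\}.$$
With $d=\|z'-z\|$, define the cost
$$c_w(z,z')=F_w(z')-F_w(z)+b\,d\operatorname{RE}(w)+\omega(d),\qquad \omega(d)=a\,d\log\frac{4eR}{d}, \tag{3}$$
where $\omega(0)=0$. Set $V_1=0$. For $k\ge2$, choose any
$$V_k\in\Big[V_k^*-\frac{ar}2,\ V_k^*\Big],\qquad V_k^*=\min_{i<k}\ \min_{w\in\mathcal W_k}\big\{V_i+c_w(z_i,z_k)\big\}. \tag{4}$$
This requires approximate solutions of $k-1$ convex programs.

Different pairs of anchors select different weights. The next lemma shows that the last two terms of (3) together pay for the disagreement.

**Lemma 3.1 (Triangle inequality across weights).** For $i,j<k$ and $w,w'\in\mathcal W_k$, there is $w''\in\mathcal W_k$ such that
$$c_w(z_i,z_k)+c_{w'}(z_k,z_j)\ge c_{w''}(z_i,z_j)+ar/2 .$$

**Lemma 3.2 (Anchor accuracy).** Every $\mathcal W_k$ contains $w^\sharp$, and the map $z_k\mapsto V_k-F(z_k)$ is $\eta_0$-Lipschitz on the anchors.

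### 3.2 Smooth gluing

Put $A=12\eta_0r$ and $\nu=\lceil\log T\rceil+1$. Let $\Xi(s)=\frac12(1+s)_+^\nu$ for $s\le0$, and $\Xi(s)=1-\Xi(-s)$ for $s\ge0$. Define the smoothed positive part
$$P(s)=\int_{-\infty}^s\Xi(u/A)\,du .$$
Fix a smooth nondecreasing $\varphi$ that equals $0$ on $[0,3/2]$ and $1$ on $[2,\infty)$. Set $\psi_k(x)=3A\,\varphi(\|x-z_k\|/r)$. The recursion is
$$
H_k=\begin{cases}H_{k+1}-P(H_{k+1}-\ell_k-\psi_k)+P(\ell_k-H_{k+1}-\psi_k),&\|x-z_k\|<3r,\\ H_{k+1},&\text{otherwise.}\end{cases} \tag{5}
$$
It is a smooth version of clipping $H_{k+1}$ to $[\ell_k-\psi_k,\ell_k+\psi_k]$.

**Lemma 3.3 (Gluing).** Let $\eta_0>0$ be arbitrary and $r=\eta_0/\beta$. Suppose that $m\le T$ anchors in $\mathcal B$ satisfy $\|g_k-\nabla F(z_k)\|\le\eta_0$, and that $z_k\mapsto V_k-F(z_k)$ is $\eta_0$-Lipschitz. Then:

1. $H_k=\ell_k$ on $B(z_k,3r/2)$, whatever $H_{k+1}$ is.
2. For a suitable $H_{m+1}$, the function $H_1$ is differentiable on $\mathcal B$, with $\|\nabla H_1-\nabla F\|\le C\eta_0$ and $\operatorname{Lip}(\nabla H_1)\le C\beta\log T$ there.

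### 3.3 Error and smoothness guarantee

**Theorem 3.4 (Online robust objective).** For every instance of Model 1.1 and every adaptively chosen sequence $\theta_1,\dots,\theta_T\in\mathcal B$, there is a function $\widehat F$ on $\mathcal B$ such that:

1. The $t$-th answer of Algorithm ORO is exactly $(\widehat F(\theta_t),\nabla\widehat F(\theta_t))$.
2. $\|\nabla\widehat F-\nabla F\|\le C\sigma\sqrt{\varepsilon\log\kappa}$ on all of $\mathcal B$.
3. $\nabla\widehat F$ is $C\beta\log T$-Lipschitz.

The algorithm makes at most $T$ oracle calls and runs in time polynomial in $N,p,T$ and the bit length of its inputs. The assumptions of Model 1.1 are needed only on $\mathcal B$.

**Remark 3.5.** The function $\widehat F$ depends on the requests. A deterministic optimizer nevertheless has exactly the run it would have had on $\widehat F$ given in advance. Its guarantees for smooth functions with exact oracles therefore apply without modification.

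## 4 The cost of consistency

### 4.1 Online lower bound

**Theorem 4.1.** Let $p\ge3$ and $\kappa\ge\varepsilon^{-C}$. There is an integer $N_0\le\varepsilon^{-1}\log\kappa$ such that the following holds for every multiple $N$ of $N_0$. Suppose an online scheme makes at most $2^{p-3}$ oracle calls in total. Suppose also that it has error at most $\eta$ with probability at least $1/2$, on every instance and every fixed sequence of at most $N_0^3$ requests. Then
$$\eta\ge c\,\sigma\sqrt{\frac{\varepsilon\log\kappa}{\log(\varepsilon^{-1}\log\kappa)}} .$$

### 4.2 Memoryless objectives

**Theorem 4.2 (Lower bound).** Suppose $\varepsilon N\ge1$ and $D:=\sqrt{p/\log(pQ)}\ge20$. Every memoryless objective with $Q\ge1$ oracle calls and error at most $\eta$ satisfies
$$\eta\ge c\min\Big\{\beta R,\ \sigma\big(\sqrt{\varepsilon D}+\varepsilon D\big)\Big\}.$$

**Theorem 4.3 (Upper bounds).**

1. There is a memoryless objective with $Q=\operatorname{poly}(p,\kappa,1/\varepsilon)$, running time polynomial in $N$ and $Q$, and error at most
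$$C\min\Big\{\beta R,\ \sigma\big(\varepsilon^{1/2}p^{1/4}+\varepsilon p^{1/2}\big)\log(\kappa p)\Big\}.$$
2. There is a memoryless objective with $Q\le(3\kappa)^p$ and error at most $C\sigma\sqrt\varepsilon$.

**Remark 4.4 (Interpretation).** Take $\varepsilon$ constant and $\kappa=p$. With polynomially many oracle calls, the optimal memoryless error is $\sigma\sqrt p$ up to logarithms, whereas memory gives $O(\sigma\sqrt{\log p})$. Part 2 of Theorem 4.3 shows that both lower bounds come from limited access to the losses. They do not exclude better algorithms for particular, explicitly given models.

## 5 Specialization to robust GMM

In [20], the moment function has the form $g(\theta;y)=\mathcal M(\theta)-\phi(y)$, so its Jacobian $G(\theta)$ does not depend on $y$. For contaminated observations $\check y_n$ and a weighting matrix $W$, take
$$f_n(\theta)=\tfrac12\,g(\theta;\check y_n)^\top Wg(\theta;\check y_n),\qquad \nabla f_n(\theta)=G(\theta)^\top Wg(\theta;\check y_n).$$
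Let $\Psi(\theta)=G(\theta)^\top W\,\mathbb E g(\theta;Y)$ be the population score. The local monotonicity lemma of [20] derives from standard identification conditions that
$$\langle\Psi(\theta),\theta-\theta^\star\rangle\ge\tfrac12\lambda^\star\|\theta-\theta^\star\|^2\quad\text{on }\mathcal B_0=B(\theta^\star,r_0). \tag{6}$$

**Corollary 5.1 (Local parameter error).** Assume (6), $\mathcal B_0\subseteq\mathcal B$, and the conditions of Model 1.1 on $\mathcal B$. Let $\widehat F$ be as in Theorem 3.4, and put
$$\delta=\sup_{\mathcal B_0}\|\nabla F-\Psi\|+C\sigma\sqrt{\varepsilon\log\kappa}.$$
Every $\widehat\theta\in\mathcal B_0$ satisfies
$$\|\widehat\theta-\theta^\star\|\le\frac2{\lambda^\star}\Big(\delta+\|\nabla\widehat F(\widehat\theta)\|\Big).$$
If $\delta<\lambda^\star r_0/2$, then $\widehat F$ has a local minimizer in the interior of $\mathcal B_0$, where the last term vanishes.

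## 6 Conclusions

Dimension-free robust gradients can be made the exact gradients of a smooth objective, provided the objective is built as the optimizer explores it. The error grows by a factor $\sqrt{\log\kappa}$, which is nearly optimal. An objective that does not depend on the requests needs either exponentially many evaluations or an error polynomial in the dimension.

We have not closed the logarithmic gaps between the upper and lower bounds. We also do not know whether Theorem 4.2 persists when the failure probability $1/p$ is relaxed to a constant, or whether the factor $\log T$ in the smoothness of $\widehat F$ is needed.

## A Supplementary proofs

### A.1 Supplementary proofs for the online algorithm

**Proof of Lemma 3.1.** Put
$$d_1=\|z_i-z_k\|,\quad d_2=\|z_k-z_j\|,\quad s=\frac{d_1}{d_1+d_2},\quad h=\frac{d_1d_2}{d_1+d_2}\ge\frac r2 .$$
Let $w''=sw+(1-s)w'\in\mathcal W_k$. Set $\chi^2=\sum_n(w_n-w_n')^2/(w_n+w_n')$, omitting terms with zero denominator. For any slope vector $Y$ with median $m$ appearing in $\mathcal W_k$, Cauchy–Schwarz gives
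$$\Big|\sum_n(w_n-w'_n)Y_n\Big|\le\chi\Big(\sum_n(w_n+w_n')(Y_n-m)^2\Big)^{1/2}\le\sqrt8\,\sigma\chi. \tag{7}$$
We compare the three parts of (3).

*Loss increments.* We have $w-w''=(1-s)(w-w')$, $w'-w''=s(w'-w)$, and $(1-s)d_1=sd_2=h$. By (7),
$$F_w(z_k)-F_w(z_i)+F_{w'}(z_j)-F_{w'}(z_k)\ge F_{w''}(z_j)-F_{w''}(z_i)-2\sqrt8\,\sigma\chi h .$$

*Entropy.* Along the segment from $w'$ to $w$, the second derivative of $\operatorname{RE}$ is at least $\chi^2$. Hence
$$d_1\operatorname{RE}(w)+d_2\operatorname{RE}(w')\ge(d_1+d_2)\operatorname{RE}(w'')+\tfrac12h\chi^2\ge\|z_i-z_j\|\operatorname{RE}(w'')+\tfrac12h\chi^2 .$$

*Modulus.* Since $\log(1/s)\ge1-s$,
$$\omega(d_1)+\omega(d_2)-\omega(d_1+d_2)=a\Big(d_1\log\frac1s+d_2\log\frac1{1-s}\Big)\ge2ah .$$
Also $\omega(d_1+d_2)\ge\omega(\|z_i-z_j\|)$, because $\omega$ increases on $[0,4R]$.

Adding these bounds and using $ab=16\sigma^2$, the excess over $c_{w''}(z_i,z_j)$ is at least
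$$h\big(2a+\tfrac12b\chi^2-2\sqrt8\,\sigma\chi\big)\ge h\big(2a-16\sigma^2/b\big)=ha\ge ar/2. \qquad\square$$

**Proof of Lemma 3.2.** By (2), the inlier coordinates of $Y^{ij}$ have variance at most $\sigma^2$. At least a third of them lie weakly on each side of $m_{ij}$. By Cantelli's inequality, $m_{ij}$ is within $\sqrt2\,\sigma$ of their mean. Their second moment about $m_{ij}$ is thus at most $3\sigma^2$, so $w^\sharp\in\mathcal W_k$.

We prove by induction on $k$ that
$$V_j-V_i\le c_w(z_i,z_j)\quad\text{for all }i,j\le k\text{ and }w\in\mathcal W_k. \tag{8}$$
The case $i=j$ is trivial. The cases $i,j<k$ follow from $\mathcal W_k\subseteq\mathcal W_{k-1}$, and the case $i<j=k$ follows from $V_k\le V_k^*$.

For the remaining case, let $(i,w)$ attain the minimum in (4), and take $j<k$ and $w'\in\mathcal W_k$. By Lemma 3.1 and the induction hypothesis,
$$V_k+c_{w'}(z_k,z_j)\ge V_i+c_w(z_i,z_k)+c_{w'}(z_k,z_j)-ar/2\ge V_i+c_{w''}(z_i,z_j)\ge V_j .$$
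This proves (8).

Now take $w=w^\sharp$ in (8), in both orders. Distinct anchors are at distance $d\ge R/\kappa$, so $\omega(d)\le a\Lambda d$. The Lipschitz constant is therefore at most
$$a\Lambda+4b\varepsilon/3\le10\sigma\sqrt{\varepsilon\Lambda}\le\eta_0. \qquad\square$$

**Proof of Lemma 3.3.** The function $P$ is convex, nondecreasing and $C^2$. It vanishes on $(-\infty,-A]$ and satisfies $P(s)-P(-s)=s$. The last identity gives part 1.

For part 2, apply Theorem 2.4 to $e_0(z_k)=V_k-F(z_k)$ and set $H_{m+1}=F+e$. On $\mathcal B\cap B(z_k,3r)$,
$$|\ell_k-F-e|\le\eta_0r+6\eta_0r+\tfrac92\beta r^2\le A,\qquad\|\nabla\ell_k-\nabla F\|\le4\eta_0. \tag{9}$$

*Matching of the two cases in (5).* Write $s=H_{k+1}-\ell_k$, $\alpha_\pm=P'(\pm s-\psi_k)$ and $\alpha=\alpha_++\alpha_-$. Then $\alpha_\pm\ge0$ and $\alpha\le P'(s)+P'(-s)=1$. In the first case of (5), $H_k-\ell_k$ is an odd function of $s$ with derivative $1-\alpha\in[0,1]$. So $H_k$ lies between $\ell_k$ and $H_{k+1}$.

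Downward induction and (9) give $|H_k-F-e|\le A$ on $\mathcal B$, and hence $|s|\le2A$ on $\mathcal B\cap B(z_k,3r)$. Where $2r\le\|x-z_k\|<3r$, we have $\psi_k=3A$, so both $P$ terms vanish. Thus every $H_k$ is differentiable on $\mathcal B$ with Lipschitz gradient.

*Gradient error.* In the first case of (5),
$$\nabla H_k=(1-\alpha)\nabla H_{k+1}+\alpha_+\nabla(\ell_k+\psi_k)+\alpha_-\nabla(\ell_k-\psi_k). \tag{10}$$
This is a convex combination, and $\|\nabla\psi_k\|\le C\eta_0$. By (9) and induction, $\|\nabla H_k-\nabla F\|\le C\eta_0$ with one constant for all $k$.

*Smoothness.* We have $\Xi'\le e\nu(\Xi+1/T)$. Indeed, $\Xi'(u)\le e\nu\,\Xi(u)$ for $u\ge e^{-1}-1$, and $\Xi'(u)\le\nu e^{1-\nu}\le\nu/T$ otherwise. Also
$$\|\nabla^2\psi_k\|\le C\beta,\qquad \|\nabla(\pm s-\psi_k)\|\le C\eta_0,\qquad \eta_0^2/A=\beta/12 .$$
Differentiating (10) therefore gives, almost everywhere,
$$\|\nabla^2H_k\|\le(1-\alpha)\|\nabla^2H_{k+1}\|+C\beta\nu(\alpha+1/T)\le\max\{\|\nabla^2H_{k+1}\|,C\beta\nu\}+C\beta\nu/T .$$
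There are at most $T$ steps and $\|\nabla^2H_{m+1}\|\le2\beta$. Hence $\|\nabla^2H_1\|\le C\beta\nu$. $\square$

**Proof of Theorem 3.4.** By Theorem 2.3 and Lemma 3.2, the final list of anchors satisfies the hypotheses of Lemma 3.3. Let $\widehat F$ be the resulting $H_1$. By part 1 of that lemma, $H_j=\ell_j$ in a neighborhood of each request, where $j$ is the index chosen in step 2. So the algorithm returned the value and gradient of $\widehat F$. Each request needs at most one robust mean, fewer than $T$ entropy minimizations over explicit polytopes, and fewer than $T$ steps of (5). $\square$

### A.2 Supplementary proof for the online lower bound

**Proof of Theorem 4.1.** We zoom into a random subinterval repeatedly. The reported slope is nearly a martingale, while the inlier slope rises along every branch.

Let $K$ be an integer with $J=\lfloor\varepsilon K^2\rfloor\ge32$, and put $N_0=K^2$. By duplicating losses, we may take $N=N_0$. Index the losses by $\mathbb Z_K\times[K]$, and call the first index the *batch*. By scaling, we may take $R=1$ and $\sigma$ a suitable absolute constant.

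*Step 1: the instance.* Write points as $(t,y)\in\mathbb R\times\mathbb R^{p-1}$. Let $\phi_i$ be the continuous $1$-periodic function with
$$\phi_i(0)=0,\qquad\phi_i'=1-K\mathbf 1_{((i-1)/K,\,i/K)}\quad\text{a.e. on }(0,1).$$
Then $|\phi_i|\le1$. Fix a smooth radial cutoff $\zeta$ on $\mathbb R^{p-1}$ with values in $[0,1]$, equal to $1$ on $B(0,1/2)$ and supported in $B(0,1)$.

Start with $I_0=[0,1/2]$, $y_0=0$ and all losses zero. At level $k=1,\dots,J$:

- Set $l_k=|I_{k-1}|/(8J)$, and draw $y_k$ uniformly from $B(y_{k-1},2l_k)$.
- For each $i\in[K]$, add to the loss $(k\bmod K,i)$ the function
$$u_{k,i}(t,y)=l_k\,\phi_i\Big(\frac{t-\min I_{k-1}}{l_k}\Big)\,\zeta\Big(\frac{y-y_k}{l_k}\Big)\mathbf 1_{I_{k-1}}(t).$$
- Cut $I_{k-1}$ into $8JK$ equal cells, and let $I_k$ be a uniformly random one. Exactly one $u_{k,i}$ decreases along $I_k\times\{y_k\}$. Declare its loss an outlier.

There are at most $J\le\varepsilon N$ outliers. Level $k$ is supported in $S_k=I_{k-1}\times B(y_k,l_k)$ and vanishes unless $t$ is interior to $I_{k-1}$. Moreover,
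$$S_{k+1}\subseteq I_k\times B(y_k,l_k/2)\subseteq S_k .$$
On the middle set, level $k$ contributes the gradient $(1,0)$ to every inlier in its batch.

Consequently, almost everywhere on $S_k\setminus S_{k+1}$ (with $S_{J+1}=\emptyset$), an inlier gradient equals $(n,0)$ plus its level-$k$ term. Here $n$ counts the earlier levels that used its batch. These counts differ by at most one between batches, and $\sum_i\|\nabla u_{k,i}\|^2\le CK^2$. So (1) holds almost everywhere with an absolute $\sigma$, and the inlier average $F^\circ$ is $CK$-Lipschitz.

Call the difference quotient between the endpoints of a segment its *slope*. The construction gives three facts.

- **(a)** $F^\circ(t,y_k)=F^\circ(t,y_{k-1})$ at both endpoints $t$ of $I_{k-1}$. The slope of $F^\circ$ on $I_0\times\{y_0\}$ is zero.
- **(b)** On every level-$k$ cell at height $y_k$, the slope of $F^\circ$ is at least $-2/K$. Indeed, later levels vanish at its endpoints, at most one inlier has negative slope, and that slope is at least $-K$.
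- **(c)** On $I_J\times\{y_J\}$, the slope of $F^\circ$ is at least $(JK-J\lceil J/K\rceil)/K^2\ge J/(2K)$.

Put $\eta_1=J/(50K)$. Convolve all losses in $t$ with a smooth kernel of width $c\eta_1|I_J|/K$. This preserves the covariance bound, and the resulting inlier average satisfies $|F-F^\circ|\le\eta_1|I_J|/4$. Since $|I_J|=\frac12(8JK)^{-J}$, we have $\|\nabla^2F\|\le K^{CJ}$. As $\varepsilon\ge K^{-2}$, this is an instance of Model 1.1 whenever $\kappa\ge K^{C_1J}$, for an absolute $C_1\ge1$.

*Step 2: the requests.* In round $0$, request the endpoints of $I_0\times\{y_0\}$. In round $k$, request the endpoints of all level-$k$ cells at height $y_k$. There are at most $N_0^3$ requests, all in $\mathcal B$.

Suppose the scheme has error at most $\eta_1/2$ with probability at least $1/2$. On that event, reported increments over a distance $d$ agree with those of $F^\circ$ within
$$\eta_1\max\{d,|I_J|\}. \tag{11}$$

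Consider a coupled run in which oracle calls in round $k$ are answered using only levels $1,\dots,k$. All later levels vanish outside $\mathbb R\times B(y_{k+1},l_{k+1})$. A given call in round $k$ lands in this set with conditional probability at most $2^{1-p}$. So the two runs coincide with probability at least $3/4$, and the coupled run satisfies (11) with probability at least $1/4$.

*Step 3: a supermartingale.* In the coupled run, let $s_k$ and $s'_k$ be the reported slopes on $I_k\times\{y_k\}$ and $I_{k-1}\times\{y_k\}$. Given the answers through round $k$ and all earlier random choices, $I_k$ is still a uniform cell. Hence $s_k$ has conditional mean $s_k'$.

Call round $0$ *regular* if $|s_0|\le\eta_1$. Call round $k\ge1$ regular if $s_k'\le s_{k-1}+\eta_1/(2J)$ and all its reported cell slopes are at least $-\eta_1-2/K$. This is decided before $I_k$ is drawn. Therefore
$$M_k=\Big(s_k+\eta_1+\frac2K+\frac{(J-k)\eta_1}{2J}\Big)\mathbf 1\{\text{rounds }0,\dots,k\text{ are regular}\}$$
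is a nonnegative supermartingale, with $M_0\le\frac52\eta_1+2/K$.

If (11) holds, then (a), (b) and $\|y_k-y_{k-1}\|\le2l_k$ show that every round is regular. Fact (c) then gives $M_J\ge J/(2K)$. Thus
$$\frac J{8K}\le\mathbb E M_J\le\frac J{20K}+\frac2K,$$
which contradicts $J\ge32$. Hence $\eta>J/(100K)\ge c\varepsilon K$.

Finally, put $X=\varepsilon^{-1}\log\kappa$ and $K=\lfloor\sqrt{X/(C_1\log X)}\rfloor$. Then $K^{C_1J}\le\kappa$, and $J\ge32$ once $\kappa\ge\varepsilon^{-C}$. The bound $c\varepsilon K$ is the one claimed. $\square$

### A.3 Supplementary proof for the memoryless lower bound

**Proof of Theorem 4.2.** Scale so that $\sigma=R=1$. Put $\rho=\sqrt6/D\le1/8$ and $M=\lfloor1/\rho\rfloor$, so that $D/3\le M\le\sqrt p$.

*Step 1: a chain of coefficients.* Let $\varepsilon'=\lfloor\varepsilon N\rfloor/N\ge\varepsilon/2$. Start from $a^0=0\in\mathbb R^N$. Obtain $a^{t+1}$ from $a^t$ by adding $\max\{1,(M\varepsilon')^{-1/2}\}$ to the next $\varepsilon'N$ coordinates in cyclic order. Each $a^t$ takes at most two values, one increment apart. It follows that $\operatorname{sd}(a^t)\le1$ for $t\le M$, and
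$$\mu:=\overline{a^M}=\max\{M\varepsilon',\sqrt{M\varepsilon'}\}.$$
Set $\gamma=c_0\min\{1,\beta/\mu\}$, with $c_0$ a small absolute constant.

*Step 2: pure and hybrid instances.* Fix a smooth function $h(y)=h_0(\|y\|^2)$ supported in $B(0,1/8)$, with $h(0)=1$. For a unit vector $x$, the *pure instance* $\mathsf P(t,x)$ has losses $f_n(y)=\gamma a_n^th(y-x)$ and no outliers.

Let $x,x'$ be unit vectors at distance $\rho$, and put $v=(x'-x)/\rho$. Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Set
$$\lambda(y)=\psi\big(\langle v,y-x\rangle/\rho\big),\qquad\widetilde h(y)=h\big(y-x-\rho\lambda(y)v\big).$$
The *hybrid instance* $\mathsf H(t,x,x')$ has losses
$$f_n(y)=\gamma\big[(1-\lambda(y))a^t_n+\lambda(y)a_n^{t+1}\big]\widetilde h(y).$$
Its inliers are the indices with $a_n^t=a_n^{t+1}$. Their coefficients $a^t_n$ have variance at most $4/3$ and mean in $[0,4\mu/3]$.

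To check admissibility, write $E=I-\psi'vv^\top$. Then
$$\nabla\widetilde h=E\nabla h,\qquad\nabla^2\widetilde h=E\,\nabla^2h\,E-\rho^{-1}\psi''\langle v,\nabla h\rangle vv^\top .$$
Where $\psi''\ne0$, the argument of $h$ has $v$-component at most $\rho$ in absolute value. Since $h$ is radial, $|\langle v,\nabla h\rangle|\le C\rho$ there. Both derivatives of $\widetilde h$ are thus bounded by absolute constants. For small $c_0$, all pure and hybrid instances satisfy Model 1.1. In a hybrid instance, $F(x)=F(x')$.

*Step 3: indistinguishability.* Let $(x,x')$ be a uniformly random pair of unit vectors at distance $\rho$. The instances $\mathsf H(t,x,x')$ and $\mathsf P(t,x)$ agree in a neighborhood of a point $q$ unless
$$\|q-x\|\le1/4\quad\text{and}\quad\langle v,q-x\rangle\ge\rho/3. \tag{12}$$
Condition on $x$ and the seed. This fixes the calls made in evaluating $\widehat F(x)$ on $\mathsf P(t,x)$. We have
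$$v=-\tfrac\rho2x+\sqrt{1-\rho^2/4}\;u,$$
where $u$ is a uniform unit vector in $x^\perp$. So (12) forces $\langle u,q-x\rangle\ge5\rho/24$.

For $u$ uniform on the unit sphere of $\mathbb R^n$ and a fixed unit vector $e$, we have $\Pr(\langle u,e\rangle\ge s)\le \exp(-ns^2/2)$ [2, Lemma 2.2]. Hence some call satisfies (12) with probability at most $Q\exp(-p\rho^2/6)=1/p$.

Outside this event, $\widehat F(x)$ is the same on $\mathsf H(t,x,x')$ and $\mathsf P(t,x)$. By symmetry, $\widehat F(x')$ is the same on $\mathsf H(t,x,x')$ and $\mathsf P(t+1,x')$, except with probability $1/p$.

A fixed call is within $1/8$ of a uniform unit vector $x$ with probability at most $\exp(-0.4p)$, by the same cap bound. So, except with probability $1/p$, the value $\widehat F(0)$ on $\mathsf P(M,x)$ equals its value $X^\circ$ on the all-zero instance.

*Step 4: telescoping.* Let $x_0,\dots,x_M$ be a stationary random walk on the unit sphere with uniform steps of length $\rho$, independent of the seed. Let $X_t$ be the value $\widehat F(x_t)$ on $\mathsf P(t,x_t)$. Apply Step 3, together with the error guarantee on the $M$ hybrids, on the all-zero instance and on $\mathsf P(M,x_M)$. With probability at least $1-(3M+3)/p>0$,
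$$|X_0-X^\circ|\le\eta,\qquad|X_{t+1}-X_t|\le\eta\rho\ \ (t<M),\qquad X_M-X^\circ\ge\gamma\mu-\eta .$$
Therefore $c_0\min\{\mu,\beta\}=\gamma\mu\le(2+M\rho)\eta\le3\eta$. $\square$

### A.4 Supplementary proofs for the memoryless upper bounds

For $Z\in\mathbb R^N$ with empirical quantile function $q_Z$, define the trimmed mean
$$\operatorname{TM}(Z)=\frac1{1-2\tau}\int_\tau^{1-\tau}q_Z(u)\,du .$$

**Lemma A.1.** Let $4\varepsilon/3\le\tau\le1/3$.

1. If $Z$ and $Z^\circ$ differ in at most $\varepsilon N$ coordinates, then $|\operatorname{TM}(Z)-\operatorname{TM}(Z^\circ)|\le12\varepsilon\tau^{-1/2}\operatorname{sd}(Z^\circ)$.
2. For all $Z,Z'$, we have $|\operatorname{TM}(Z)-\operatorname{TM}(Z')-\overline{Z-Z'}|\le\sqrt{6\tau}\operatorname{sd}(Z-Z')$.

*Proof.* For part 1, use $q_{Z^\circ}(u-\varepsilon)\le q_Z(u)\le q_{Z^\circ}(u+\varepsilon)$. Shifting the range of integration adds one interval of length $\varepsilon$ and removes another. On both, Chebyshev's inequality gives
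$$|q_{Z^\circ}-\overline{Z^\circ}|\le\frac{\operatorname{sd}(Z^\circ)}{\sqrt{\tau-\varepsilon}}\le\frac{2\operatorname{sd}(Z^\circ)}{\sqrt\tau}.$$
Dividing by $1-2\tau\ge1/3$ proves the claim.

For part 2, $\operatorname{TM}$ is continuous and piecewise linear, with gradients $w\in\Delta_{N,2\tau}$. These satisfy $N\sum_n(w_n-1/N)^2\le2\tau/(1-2\tau)\le6\tau$. Integrate from $Z'$ to $Z$ and apply Cauchy–Schwarz. $\square$

**Proof of Theorem 4.3, part 1.** Scale so that $\sigma=R=1$. Let $g_0$ estimate $\nabla F(0)$ as in Theorem 2.3. The linear objective $\langle g_0,\cdot\rangle$ has error at most $C_0\sqrt\varepsilon+\beta\le C\beta$, which gives the first bound.

For the second, subtract $f_n(0)+\langle g_0,\cdot\rangle$ from each loss, and add the linear term back at the end. Thus $f_n(0)=0$ and $\|\nabla F(0)\|\le C$.

*Step 1: an ideal objective.* Put $\tau=\min\{2\varepsilon\sqrt p,1/3\}$ and $s_j=2^{-j/2}$. Let $J=O(\log(\kappa p))$ be the first index with $s_J\le1/(\kappa\sqrt p)$. Define
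$$Z^0_n(y,u)=f_n(y),\qquad Z_n^j(y,u)=f_n(y)-f_n(y+s_ju)\quad(j\ge1).$$
For independent standard Gaussian vectors $\xi,\xi'$, set
$$\Phi(x)=\sum_{j=0}^J\mathbb E\operatorname{TM}\big(Z^j(x+s_j\xi,\xi')\big).$$

For the analysis, let $Z^{j,\circ}$ be the same array with every outlier loss replaced by $F$. By (2), its standard deviation is at most $\|y\|$ for $j=0$, and at most $s_j\|u\|$ for $j\ge1$. Decompose
$$\operatorname{TM}(Z^j)=\overline{Z^{j,\circ}}+\underbrace{\operatorname{TM}(Z^{j,\circ})-\overline{Z^{j,\circ}}}_{U_j}+\underbrace{\operatorname{TM}(Z^j)-\operatorname{TM}(Z^{j,\circ})}_{E_j}.$$
We bound the three contributions for $\|x\|\le2$.

- Since $\sqrt2s_j=s_{j-1}$, the first terms telescope to $\mathbb E F(x+s_J\xi)$. Its gradient is within $\beta s_J\sqrt p\le\sqrt\varepsilon$ of $\nabla F(x)$.
- By (2) and Lemma A.1(2), $U_j$ is $2\sqrt{6\tau}$-Lipschitz in $y$. Averaging preserves this.
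- Differentiating the Gaussian density and using Lemma A.1(1),
$$\|\nabla_x\mathbb E E_j\|=s_j^{-1}\|\mathbb E[\xi E_j]\|\le s_j^{-1}(\mathbb E E_j^2)^{1/2}\le C\varepsilon\sqrt{p/\tau}.$$

Summing over $j$ gives, on $B(0,2)$,
$$\|\nabla\Phi-\nabla F\|\le C\big(\varepsilon^{1/2}p^{1/4}+\varepsilon p^{1/2}\big)\log(\kappa p).$$

*Step 2: finitely many calls.* For $\|x\|\le2$, Lemma A.1 and the smoothness of $F$ bound each integrand of $\Phi$ by $C\kappa(1+\|\xi\|^2+\|\xi'\|^2)$. Each therefore has sub-exponential norm at most $C\kappa p$. Differentiating the Gaussian density twice gives
$$\|\nabla^2\Phi\|\le\beta':=C\kappa p\sum_{j\le J}s_j^{-2}=\operatorname{poly}(p,\kappa).$$

Put $h=\sqrt\varepsilon/(p\beta')$. Let the seed consist of independent copies of $(\xi,\xi')$, and replace the expectations by sample averages. The set $h\mathbb Z^p\cap B(0,2)$ has at most $(5/h)^p$ points. By Bernstein's inequality and a union bound, $\operatorname{poly}(p,\kappa,1/\varepsilon)$ copies give accuracy $h\sqrt{\varepsilon/p}$ at all of them, with probability at least $1-1/p$.

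Let $\widehat F$ interpolate these estimates linearly on the standard triangulation of the grid, whose simplices correspond to orderings of the fractional coordinates. An evaluation uses $p+1$ vertices. On each simplex, every partial derivative of $\widehat F$ is a difference quotient along one grid edge. It therefore differs from the corresponding derivative of $\Phi$ by at most
$$\beta'h\sqrt p+2\sqrt{\varepsilon/p}=3\sqrt{\varepsilon/p}.$$
So $\widehat F-\Phi$ is $3\sqrt\varepsilon$-Lipschitz on $\mathcal B$. $\square$

**Proof of Theorem 4.3, part 2.** Put $\eta_0=C_0\sigma\sqrt\varepsilon$ and $r=\eta_0/\beta$. Take as anchors a fixed maximal $r$-separated subset of $\mathcal B$. It has $m\le(3\kappa)^p$ points. Compute $g_k$ by Theorem 2.3, choose $w\in\mathcal W_m$ by a fixed rule, and set $V_k=F_w(z_k)$.

Apply (7) to $w$ and $w^\sharp$, for which $\chi^2\le\|w-w^\sharp\|_1\le4\varepsilon$. It shows that $z_k\mapsto V_k-F(z_k)$ is $\sigma\sqrt{32\varepsilon}$-Lipschitz. Lemma 3.3, with $T=\max\{m,2\}$, gives an objective with error $C\eta_0$. Every point of $\mathcal B$ is within $r$ of an anchor, so this objective is determined by the $m$ oracle calls. $\square$

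### A.5 Supplementary proof for the GMM specialization

**Proof of Corollary 5.1.** By Theorem 3.4, $\|\nabla\widehat F-\Psi\|\le\delta$ on $\mathcal B_0$. Together with (6), this gives
$$\langle\nabla\widehat F(\theta),\theta-\theta^\star\rangle\ge\tfrac12\lambda^\star\|\theta-\theta^\star\|^2-\delta\|\theta-\theta^\star\| .$$
Cauchy–Schwarz yields the error bound. If $\delta<\lambda^\star r_0/2$, the right side is positive on the boundary of $\mathcal B_0$. The minimum of $\widehat F$ over $\mathcal B_0$ is then attained in the interior. $\square$
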